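# Dimension-Free Global Optimization in Unknown Coordinates: A Dichotomy for Interaction Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a non-convex function of $d$ variables can be globally minimized in a number of gradient steps that does not depend on $d$. The objective is a quadratic funnel plus overlapping, multimodal local terms, seen through an unknown change of coordinates. The goal is to come within $\varepsilon d$ of its global minimum. For a subgraph-closed class of interaction graphs, we prove that this is possible if and only if the members of each bounded degree are hyperfinite. When they are, an evolution strategy with directional Gaussian smoothing and an added random perturbation succeeds with $O(d)$ function values in total, even under nonlinear changes of coordinates. This covers chains, lattices, planar graphs and all proper minor-closed classes. When they are not, an unknown rotation defeats every algorithm that queries exact or Gaussian-smoothed gradients. For planar graphs our iteration count is $\exp(\varepsilon^{-O(1)})$. Under a standard circuit hypothesis, this form is necessary at finite precision, even with unlimited computation between queries.

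## 1. Introduction

An evolution strategy (ES) minimizes a function $F$ on $\mathbb R^d$ by estimating a gradient from a batch of function values and stepping against it. The batch can be evaluated in parallel, so scalability is decided by the number of iterations. Zhang et al. (2020) introduced an ES based on directional Gaussian smoothing (DGS-ES), which uses $O(d)$ values per iteration. They proved that its iteration count is independent of $d$ for strongly convex functions, and observed the same behavior on the multimodal Levy and Rastrigin functions. This raises a basic question: on which non-convex landscapes can the *global* minimum be approached in a dimension-free number of iterations?

Those benchmarks are sums of terms that each involve few variables, as are lattice energies and many objectives defined on meshes. The first difficulty with such sums is that the terms may overlap. The problem then does not split into independent pieces, and exact minimization is NP-hard even for planar interactions.

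The second difficulty is that a black box does not reveal the coordinates in which the terms are local. Even a rotation has $d(d-1)/2$ parameters, while a bounded number of iterations returns only $O(d)$ numbers. A scalable method must therefore exploit the structure without identifying it.

In this paper we give a necessary and sufficient condition on the interaction graph. Roughly, it must fall apart into bounded pieces when a small fraction of its edges is removed. Our contributions are as follows.

- **Sufficiency.** Under this condition, DGS-ES with a Gaussian perturbation of the state comes within $\varepsilon d$ of the global minimum in a dimension-free number of iterations. It knows neither the terms, the graph nor the coordinates, which may be nonlinear (Theorem 1).
- **Necessity.** Otherwise no bounded number of rounds suffices, even with polynomially many exact or smoothed gradients per round (Theorem 2). Together, the two results classify all subgraph-closed classes unconditionally (Theorem 3).
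- **The cost of accuracy.** An unknown rotation turns computational hardness into query hardness. Under standard circuit hypotheses, planar graphs need $\exp(\varepsilon^{-\Omega(1)})$ finite-precision gradient queries, and general bounded-degree graphs need $d^{\Omega(1)}$ (Theorem 4).

### 1.1. Related works

Tran et al. (2023) analyzed DGS for a strongly convex function plus noise that oscillates along the search directions or vanishes at the minimizer. Their target is the minimizer of the convex part. Rotated separable benchmarks go back to Salomon (1996), and Bonandin et al. (2026) exploit separability in the given coordinates. Leng et al. (2023) and Herman et al. (2025) studied rotated separable and block-separable functions. The latter give quantum, Langevin-based and Hessian-based algorithms with cost polynomial in $d$, for blocks that do not interact. Ba et al. (2024) allow overlapping terms and seek the basis from full Hessians. For general non-convex functions, guarantees for Langevin dynamics are exponential in $d$ (Raginsky et al., 2017).

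When the variables and the graph are visible, cutting the graph into small pieces is a classical route to approximation (Lipton & Tarjan, 1980; Elek, 2007; Hassidim et al., 2009). Our upper bound uses the pieces only in the analysis. It is a quantitative form of the free energy argument of Holley (1971), built on the Fisher information bounds of Balasubramanian et al. (2022). Liu et al. (2024) also derive optimization guarantees from chains that have not mixed.

Rotation arguments for lower bounds originate with Nemirovski & Yudin (1983). Lemma 4 is a nonlinear analogue of the reduction to block Krylov methods of Chewi et al. (2023), and Simchowitz et al. (2018) proved a logarithmic lower bound for dense eigenvector problems. Lemma 5 is a variant of an argument of Arora et al. (2010). To our knowledge, the classification and the query lower bounds are new.

## 2. Background

We minimize $F=f\circ\Phi$, where $\Phi:\mathbb R^d\to\mathbb R^d$ is a change of coordinates and

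$$
f(y)=\tfrac12\|y\|^2+\sum_e h_e(y_e). \tag{1}
$$

Here $e$ ranges over nonempty subsets of $[d]$, and $y_e=(y_i)_{i\in e}$. Let $\|h\|$ be the largest of $\sup|h|$, $\sup\|\nabla h\|$ and the Lipschitz constant of $\nabla h$. For constants $L,\kappa\ge1$ we assume:

- **(A1)** $\sum_{e\ni i}\|h_e\|\le L$ for every $i$.
- **(A2)** $\Phi$ is a $C^1$ diffeomorphism. With $\ell=\log|\det D\Phi^{-1}|$, the maps $\Phi$, $\Phi^{-1}$, $\nabla\ell$ and $\nabla F$ are $\kappa$-Lipschitz, and $\|\Phi(0)\|,\|\nabla\ell(0)\|\le\kappa\sqrt d$.

Rotations satisfy (A2) with $\kappa=L+1$, and §4 gives nonlinear examples. The quadratic term only confines the search. Since $L$ is arbitrary, the one-variable terms can cancel it on any fixed box.

Write $F^*=\min F=\min f$. By (A1) and Cauchy–Schwarz, $\nabla f$ is $(L+1)$-Lipschitz. Also,

$$
\big|f(y)-\tfrac12\|y\|^2\big|\le Ld,\qquad \|y\|^2\le2\big(f(y)-F^*\big)+4Ld. \tag{2}
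$$

The *error* of an algorithm with output $\hat x$ is $\mathbb EF(\hat x)-F^*$. The origin has error $O(d)$, and we aim for $\varepsilon d$.

**Graphs.** We say that $f$ *lives on* a graph $G$ with vertex set $[d]$ if every $e$ with $h_e\ne0$ is a clique of $G$. A *$K$-partition* is a partition of $[d]$ into parts of size at most $K$. A family of graphs is *hyperfinite* if, for every $\delta>0$, there is a $K$ such that each member on $d$ vertices has a $K$-partition cutting at most $\delta d$ edges. We call a class *amenable* if, for every $D$, its members of maximum degree at most $D$ form a hyperfinite family.

**Oracles.** The upper bound needs only function values. The lower bounds concern the *gradient oracle*. Given $x$ and $\sigma\ge0$, it returns $F_\sigma(x)$ and $\nabla F_\sigma(x)$, where

$$
F_\sigma(x)=\mathbb E_{u\sim\mathcal N(0,I_d)}F(x+\sigma u).
$$

For $\sigma=0$ this is the usual first-order oracle. For $\sigma>0$ it is standard ES with an infinite population. A *round* is a batch of queries chosen before any of their answers is seen. Algorithms may be randomized and have unlimited computing power.

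## 3. Dimension-free global optimization

We state the algorithm in §3.1 and analyze it in §3.2. The lower bound is in §3.3, the classification in §3.4, and the dependence on accuracy in §3.5.

### 3.1. The perturbed DGS-ES algorithm

Let $v_m,w_m$ be the nodes and weights of the $M$-point Gauss–Hermite rule for $\mathcal N(0,1)$, with $M\ge2$. For an orthonormal basis $\xi_1,\dots,\xi_d$, the DGS estimator of Zhang et al. (2020) is

$$
\widetilde\nabla_\sigma F(x)=\sum_{i=1}^d\frac{\xi_i}{\sigma}\sum_{m=1}^M w_mv_mF(x+\sigma v_m\xi_i).
$$

**Algorithm 1: Perturbed DGS-ES**

1. **Parameters:** $\beta$ and $T$. Set $\lambda=T^{-1/2}$ and $\sigma=T^{-1/4}$.
2. Draw $x_0\sim\mathcal N(0,I_d)$.
3. For $t=0,\dots,T-1$, compute $g_t=\widetilde\nabla_\sigma F(x_t)$ in any orthonormal basis, draw a fresh $u_t\sim\mathcal N(0,I_d)$, and set
$$x_{t+1}=x_t-\lambda g_t+\sqrt{2\lambda/\beta}\,u_t.$$
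4. **Output:** a uniformly random one of $x_0,\dots,x_{T-1}$.

**Lemma 1.** *Even if each function value has an arbitrary error of size at most $\sigma^2$,*

$$
\mathbb E\|g_t-\nabla F(x_t)\|^2\le(\kappa+1)^2\lambda d. \tag{3}
$$

*Proof.* The rule has mean $0$, variance $1$ and fourth moment at most $3$. Hence $\sum w_m|v_m|\le1$ and $\sum w_m|v_m|^3\le\sqrt3$. By Taylor's formula, each component of the estimator is within $\kappa\sigma+\sigma$ of $\langle\nabla F(x_t),\xi_i\rangle$. ∎

The analysis uses only (3), so it also applies with exact gradients.

### 3.2. Theoretical results: the upper bound

In this subsection, $C$ denotes constants that depend only on $L$ and $\kappa$. We assume that $\beta$ exceeds such a constant and that $T\ge e^{5\beta}$. Let $\pi\propto e^{-\beta F}$, and let

$$
\mathcal I(\mu\|\pi)=\int\|\nabla\log(d\mu/d\pi)\|^2\,d\mu
$$

be the relative Fisher information. We use two known facts.

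**Fact 1** (Vempala & Wibisono, 2019; Balasubramanian et al., 2022). Let $X_s=X_0-sZ+\sqrt2B_s$, where the Brownian motion $B$ is independent of the square-integrable pair $(X_0,Z)$. The law $\mu_s$ of $X_s$ satisfies

$$
\frac{d}{ds}\mathrm{KL}(\mu_s\|\pi)\le-\frac34\mathcal I(\mu_s\|\pi)+\mathbb E\|\beta\nabla F(X_s)-Z\|^2 .
$$

**Fact 2** (Bakry & Émery, 1985; Holley & Stroock, 1987). Let $p\propto e^{-W_0-W_1}$, where $W_0$ is $a$-strongly convex and $\sup W_1-\inf W_1\le A$. Then every law $\nu$ satisfies $\mathrm{KL}(\nu\|p)\le\frac{e^A}{2a}\mathcal I(\nu\|p)$.

Interpolate step $t$ by $X_{t,s}=x_t-s\beta g_t+\sqrt2B_s$ for $0\le s\le\lambda/\beta$, so that the endpoint is $x_{t+1}$. Let $\mu_{t,s}$ be the law of $X_{t,s}$. We write $\operatorname{avg}$ for the uniform average over $t<T$ and $s$.

**Lemma 2.** *Under (3),*

$$
\operatorname{avg}\,\mathcal I(\mu_{t,s}\|\pi)\le C\beta^2\lambda d,\qquad \operatorname{avg}\,\mathbb E\big[F(x_t)-F(X_{t,s})\big]\le C\lambda d .
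$$

*Proof.* By (2) and (A2), $\mathbb EF(x_0)\le Cd$ and

$$
F(x)\ge\frac{\|x-\Phi^{-1}(0)\|^2}{2\kappa^2}-Ld.
$$

Therefore $\log\int e^{-\beta F}\le C\beta d$ and $\mathrm{KL}(\mu_{0,0}\|\pi)\le C\beta d$.

Since $\lambda\le1/(2\kappa)$, smoothness gives

$$
\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\frac\lambda4\mathbb E\|g_t\|^2+\frac\lambda2\mathbb E\|g_t-\nabla F(x_t)\|^2+\frac{\kappa\lambda d}{\beta}.
$$

Summing and using $\lambda T\ge1$, we get $\operatorname{avg}\mathbb E\|g_t\|^2\le Cd$. It follows that $\operatorname{avg}\mathbb E\|X_{t,s}-x_t\|^2\le C\lambda d$. With (3), this yields $\operatorname{avg}\mathbb E\|\nabla F(X_{t,s})-g_t\|^2\le C\lambda d$.

Integrate Fact 1 over all steps, whose total duration is $\lambda T/\beta$. Since relative entropy is nonnegative,

$$
\tfrac34\operatorname{avg}\,\mathcal I(\mu_{t,s}\|\pi)\le\frac{C\beta^2d}{\lambda T}+C\beta^2\lambda d .
$$

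As $1/(\lambda T)=\lambda$, the first bound follows. For the second, the Brownian increment has mean zero, so

$$
\mathbb E[F(x_t)-F(X_{t,s})]\le\lambda\,\mathbb E\big[\|\nabla F(x_t)\|\,\|g_t\|\big]+\tfrac\kappa2\mathbb E\|X_{t,s}-x_t\|^2 .
$$

Now average. ∎

The iterates need not be close in law to $\pi$. The next lemma shows that small Fisher information *per variable* already forces near-optimality. For a partition $\mathcal P$, define

$$
\operatorname{cut}(\mathcal P)=\sum_{e\text{ not contained in one part}}|e|\,\|h_e\| .
$$

**Lemma 3.** *For every $K$-partition $\mathcal P$ and every law $\mu$ with finite second moment,*

$$
\mathbb E_\mu F-F^*\le6\operatorname{cut}(\mathcal P)+\frac{Cd\log\beta}{\beta}+\frac{Ce^{2\beta LK}}{\beta^2}\,\mathcal I(\mu\|\pi).
$$

*Proof.* Let $\nu$ and $p$ be the images of $\mu$ and $\pi$ under $\Phi$. Then $p\propto e^{-W}$ with $W=\beta f-\ell$. The chain rule gives $\mathcal I(\nu\|p)\le\kappa^2\mathcal I(\mu\|\pi)$.

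For a part $S$, let $\nu_S$ and $p_S$ be the conditional laws of $y_S$ given the other variables. As a function of $y_S$, the potential $W$ is the sum of the $(\beta/2)$-strongly convex function $\frac\beta2\|y\|^2-\ell$ and a function of oscillation at most $2\beta LK$. Moreover, $\nabla_S\log(\nu_S/p_S)=\nabla_S\log(\nu/p)$. Applying Fact 2 and summing over the parts,

$$
\sum_S\mathbb E_\nu\,\mathrm{KL}(\nu_S\|p_S)\le\frac{\kappa^2e^{2\beta LK}}{\beta}\,\mathcal I(\mu\|\pi). \tag{4}
$$

Let $y^*$ minimize $f$, and let $y^S$ be $y$ with $y_S$ replaced by $y_S^*$. The gradient of $W$ is $\Lambda$-Lipschitz with $\Lambda=\beta(L+2)$. Integrating the quadratic upper bound on $W$ around $y^S$ gives

$$
\log\int e^{-W}dy_S\ge-W(y^S)+\frac{|S|}2\log\frac{2\pi}{\Lambda}.
$$

Comparison with the standard Gaussian gives $\int\nu_S\log\nu_S\ge-\frac{|S|}2\log2\pi-\frac12\mathbb E_{\nu_S}\|y_S\|^2$. Combining the two,

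$$
\mathbb E_{\nu_S}\big[W(y)-W(y^S)\big]\le\mathrm{KL}(\nu_S\|p_S)+\tfrac12\mathbb E_{\nu_S}\|y_S\|^2+\tfrac{|S|}2\log\Lambda. \tag{5}
$$

We next sum the left side over $S$. The quadratic term of $f$, and each $h_e$ with $e$ inside one part, contribute equally to $\sum_S[f(y)-f(y^S)]$ and to $f(y)-f(y^*)$. For any other $e$, the two contributions differ by at most $(2|e|+2)\|h_e\|\le3|e|\,\|h_e\|$. Hence

$$
\sum_S\big[f(y)-f(y^S)\big]\ge f(y)-F^*-3\operatorname{cut}(\mathcal P).
$$

The vectors $y^S-y$ are orthogonal and sum to $y^*-y$. By (A2) and (2),

$$
\sum_S\big[\ell(y^S)-\ell(y)\big]\ge\langle\nabla\ell(y),y^*-y\rangle-\tfrac\kappa2\|y^*-y\|^2\ge-C\big(d+f(y)-F^*\big).
$$

Put $\Delta=\mathbb E_\mu F-F^*$. Sum (5) over $S$, take expectations, and use (2) and (4):

$$
\beta\big(\Delta-3\operatorname{cut}(\mathcal P)\big)\le\frac{\kappa^2e^{2\beta LK}}{\beta}\mathcal I(\mu\|\pi)+C(d+\Delta)+\frac d2\log\Lambda .
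$$

For $\beta\ge2C$, the term $C\Delta$ is absorbed on the left. ∎

**Theorem 1 (Upper bound).** *Assume (A1) and (A2), and let $\beta\ge C$ and $T\ge e^{5\beta LK}$. For every $K$-partition $\mathcal P$, the output of Algorithm 1 satisfies*

$$
\mathbb EF(\hat x)-F^*\le6\operatorname{cut}(\mathcal P)+\frac{Cd\log\beta}{\beta}.
$$

*The algorithm uses $T$ iterations and $MTd$ function values.*

*Proof.* Apply Lemma 3 to $\mu_{t,s}$, average, and use Lemma 2. The additional terms are at most $Ce^{2\beta LK}T^{-1/2}d\le Ce^{-\beta/2}d$. ∎

Two remarks are in order. First, the algorithm never sees the partition, so it competes with all $K$-partitions in all admissible coordinate systems at once.

Second, linearly many function values are necessary. Take $F(x)=\frac12\|x-a\|^2$ with $a$ uniform on the sphere of radius $\sqrt d$. Each value reveals one linear functional of $a$. After $n$ values, the unseen component has conditional mean zero and expected squared norm at least $d-n$. Error $\varepsilon d$ therefore requires $n\ge(1-2\varepsilon)d$.

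### 3.3. Theoretical results: the lower bound

From here on, implied constants are absolute unless stated otherwise. We first show that a random rotation forces every algorithm into a normal form with few parameters. For use in §3.5, we allow independent $\mathcal N(0,\eta^2I_d)$ noise in each returned gradient. The exact oracle has $\eta=0$.

**Lemma 4.** *Let $F(x)=f(Ux)$ with $U$ Haar distributed on $O(d)$. Consider an algorithm with queries $(x_t,\sigma_t)$, $t\le N$, and output $x_{N+1}$. Its run can be realized together with independent standard Gaussian vectors $z_t,z_t'$, each independent of the run before it is used, so that $y_t=Ux_t$ satisfies*

$$
y_t=\sum_{s\le t}a_{ts}z_s+\sum_{s\text{ in earlier rounds}}b_{ts}\gamma_s,\qquad \gamma_s=\nabla f_{\sigma_s}(y_s)+\eta z'_s. \tag{6}
$$

*The scalars $\theta=(a_{ts},b_{ts},\sigma_s)$ may depend on the whole run.*

*Proof.* Fix the internal randomness of the algorithm and reveal $U$ gradually. At each moment, $U$ is known on a subspace $X$ with image $Y$. Conditionally on what has been revealed, it maps $X^\perp$ to $Y^\perp$ by a uniformly random isometry.

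Write a query as $x_t=x'+x''$ with $x'\in X$ and $x''\perp X$. Then $Ux'\in Y$, and $Ux''$ is uniform on a sphere in $Y^\perp$. We realize $Ux''$ as a multiple of the projection of a fresh $z_t$ onto $Y^\perp$. Thus $y_t\in Y+\mathbb Rz_t$. Add $x_t$ to $X$ and $y_t$ to $Y$.

At the end of a round, the answers are $f_{\sigma_s}(y_s)$ and $U^\top\gamma_s$, where we use the rotation invariance of the noise. Reveal $U^\top\gamma_s$ using separate randomness, add it to $X$, and add $\gamma_s$ to $Y$. Both kinds of step preserve the conditional uniformity. By induction, $Y$ lies in the span of the $z_s$ drawn so far and the $\gamma_s$ of finished rounds. The output is treated as one more query. ∎

We call the $z_t,z_t'$ the *seeds*. A nonempty graph is *$(\alpha,K)$-expanding* if at least $\alpha|S|$ edges leave every vertex set $S$ with $|S|\le K$. For $\alpha>0$, such a graph has more than $K$ vertices.

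**Lemma 5.** *Let $G$ be $(\alpha,K)$-expanding, with $d$ vertices and maximum degree at most $D$. Its Laplacian $\mathcal L$ has at most $4d/\sqrt K$ eigenvalues below $\lambda_0=\alpha^2/(8D)$.*

*Proof.* Let $u\ge0$ be supported on at most $K$ vertices. Expansion of the level sets of $u^2$ and Cauchy–Schwarz give

$$
\alpha\|u\|^2\le\sum_{ij\in G}|u_i^2-u_j^2|\le\big(u^\top\mathcal Lu\big)^{1/2}\big(2D\|u\|^2\big)^{1/2}.
$$

Now let $v$ be a probability vector with $\|v\|^2\ge4/K$, and set $u=(v-1/K)_+$. Its support has fewer than $K$ vertices, and $\|u\|^2\ge\|v\|^2-2/K\ge\|v\|^2/2$. So

$$
v^\top\mathcal Lv\ge u^\top\mathcal Lu\ge\frac{\alpha^2}{4D}\|v\|^2 .
$$

Along the heat flow $e^{-\tau\mathcal L}$ from any vertex, the squared norm therefore decays at rate at least $\alpha^2/(2D)$ until it reaches $4/K$. At $\tau=(2D/\alpha^2)\log K$, we get $\operatorname{tr}e^{-2\tau\mathcal L}\le4d/K$. Each eigenvalue below $\lambda_0$ contributes at least $K^{-1/2}$ to this trace. ∎

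The hard function consists of double wells whose neighbors prefer to agree:

$$
f(y)=\sum_i\Big(\tfrac12y_i^2+e^{-y_i^2}\Big)+\sum_{ij\in G}\Big(1-e^{-(y_i-y_j)^2}\Big). \tag{7}
$$

It satisfies (A1) with $L=4D+2$. Its minimizers are $\pm\sqrt{\log2}\,(1,\dots,1)$, where every term is minimal.

**Theorem 2 (Lower bound).** *There is an absolute constant $K_0$ with the following property. Let $G$ be $(\alpha,K)$-expanding with $K\ge K_0$, with $d$ vertices and maximum degree at most $D$, where $D\ge2$. Suppose an algorithm makes $R\ge1$ rounds of at most $d^{1/20}$ queries each to the exact gradient oracle, and $D^{R+1}\le K^{1/20}$. Then, for $f$ in (7) and some orthogonal $U$, its error on $F(x)=f(Ux)$ is at least $\alpha^2d/(700D^2)$.*

*Proof.* Pad the rounds to equal size, so that $N\le d^{1/20}\log_2d$. Draw $U$ at random and apply Lemma 4. For any parameter $\theta$, let $y(\theta,z)$ be the last vector of the recursion (6), and let $s(\theta,z)\in\{-1,0,1\}^d$ be its sign vector. Put $b=D^{R+1}$.

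*Locality and symmetry.* For numbers $c_1,\dots,c_4$ depending only on $\sigma$,

$$
\partial_if_\sigma(y)=y_i-c_1y_ie^{-c_2y_i^2}+c_3\sum_{j\sim i}(y_i-y_j)e^{-c_4(y_i-y_j)^2}.
$$

Thus, for fixed $\theta$, the coordinate $y_i(\theta,z)$ is an odd function of the seed entries within distance $R$ of $i$. This ball has at most $b$ vertices.

*Counting sign vectors.* Regard $c_1,\dots,c_4$ as free parameters for each query. One program with $p=O(N^2)$ real parameters then computes $y_i(\theta,z)$ from the seed entries and the adjacency matrix of the ball. It uses $n=O(N^2b^2)$ arithmetic operations, exponentials and comparisons. A binary class computed by such a program has VC dimension $O(p^2n^2)$ (Karpinski & Macintyre, 1997; Anthony & Bartlett, 1999, Theorem 8.14). Apply Sauer's lemma to the tests $y_i>0$ and $y_i<0$. For every $z$, the vector $s(\theta,z)$ takes at most $\Pi$ values as $\theta$ varies, where

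$$
\log\Pi=O(N^8b^4\log d).
$$

*Little mass at low frequencies.* Let $P$ project onto the eigenvectors of $\mathcal L$ with eigenvalue below $\lambda_0$. By Lemma 5, its rank $r$ is at most $4d/\sqrt K$. Color the vertices greedily with at most $b^2$ colors so that vertices of one color have disjoint balls of radius $R$.

Fix a color class $S$, and let $s_S$ agree with $s$ on $S$ and vanish elsewhere. Multiply all seed entries in the ball around each $i\in S$ by an independent random sign $\zeta_i$. This preserves the law of $z$. It also multiplies $s_i(\theta,z)$ by $\zeta_i$, for all $\theta$ simultaneously.

Given $z$, each sum $\sum_{i\in S}\zeta_is_iu_i$ with $\|u\|=1$ is subgaussian with parameter $1$. Take the maximum over the $\Pi$ sign vectors and over a $\frac12$-net, of size at most $5^r$, of the unit sphere in the range of $P$. This gives

$$
\mathbb E\sup_\theta\|Ps_S\|\le2\sqrt{2(r\log5+\log\Pi)} .
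$$

Sum over the colors and use $b\le K^{1/20}\le d^{1/20}$:

$$
\mathbb E\sup_\theta\|Ps\|\le O(1)\sqrt{dK^{-3/10}+d^{4/5}\log^9d}\le\tfrac12\sqrt d
$$

for $K_0$ large enough. Since $\|Ps\|\le\sqrt d$, the sign vector of the actual output satisfies $\mathbb E\|Ps\|^2\le d/2$.

*Energy.* Let $\mathcal E=f(y)-F^*$. A vertex with $|y_i|\le\frac14$ contributes at least $\frac1{10}$ to $\mathcal E$. So does an edge whose endpoints have opposite signs and absolute values above $\frac14$. Hence $\|s\|^2\ge d-10\mathcal E$, and

$$
40D\,\mathcal E\ge s^\top\mathcal Ls\ge\lambda_0\big(d-10\mathcal E-\|Ps\|^2\big).
$$

As $\alpha\le D$, we have $10\lambda_0\le2D$. Taking expectations gives $\mathbb E\mathcal E\ge\lambda_0d/(84D)\ge\alpha^2d/(700D^2)$. Some $U$ attains at least this average. ∎

The algorithm here may know $G$, $f$ and the minimizers of $f$. Only the rotation is hidden.

### 3.4. The classification

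Amenability concerns graphs of bounded degree, whereas (A1) allows a variable to have many weak interactions. A sampling argument bridges the two.

**Lemma 6.** *Let $\mathcal G$ be amenable and closed under subgraphs. For every $L$ and $\varepsilon>0$ there is a $K$ with the following property. Every $f$ that satisfies (A1) and lives on a member of $\mathcal G$ has a $K$-partition with $\operatorname{cut}(\mathcal P)\le\varepsilon d$.*

*Proof.* Cliques in $\mathcal G$ have size at most some $q$, since otherwise $\mathcal G$ would contain all cubic expanders. Set

$$
\omega_{ij}=\frac1{qL}\sum_{e\supset\{i,j\}}\|h_e\|\qquad(i\ne j),
$$

so that $\sum_j\omega_{ij}\le1$. If the pairs separated by $\mathcal P$ have total weight $\omega(\mathcal P)$, then $\operatorname{cut}(\mathcal P)\le q^2L\,\omega(\mathcal P)$.

Let $\alpha=\varepsilon/(q^2L)$, and choose $\rho>0$ with $(1+\rho)e^{-\rho\alpha/8}\le\frac14$. Put $D=\lceil16(\rho+1)/\alpha\rceil$ and $\delta=\rho\alpha/(8D)$. Take $K$ from hyperfiniteness for this $D$ and $\delta$. Suppose, for a contradiction, that $\omega(\mathcal P)>\alpha d$ for all $K$-partitions.

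Form a multigraph $\Gamma$ in which the pairs $ij$ have independent $\mathrm{Poisson}(\rho\omega_{ij})$ multiplicities. Consider a spanning forest $\mathcal T$ of $[d]$ whose components have size at most $K$. Call it *bad* if $\mathcal T\subset\Gamma$ and fewer than $\rho\alpha d/2$ edges of $\Gamma$ join different components. These two events involve disjoint sets of pairs. By the Poisson tail bound, $\mathcal T$ is bad with probability at most $e^{-\rho\alpha d/8}\prod_{ij\in\mathcal T}\rho\omega_{ij}$.

After rooting its trees, a forest is specified by giving each vertex at most one parent. The products therefore sum to at most $(1+\rho)^d$. So a bad forest exists with probability at most $\frac14$.

The expected number of edges meeting a vertex of degree above $D$ is at most $\rho(\rho+1)d/D\le\rho\alpha d/16$. By Markov's inequality, some $\Gamma$ has no bad forest and at most $\rho\alpha d/4$ such edges. Delete those edges and merge parallel ones. The result is a graph $H\in\mathcal G$ of degree at most $D$.

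Take a $K$-partition cutting at most $\delta d$ edges of $H$, and split its parts into connected components. At most $D\delta d+\rho\alpha d/4<\rho\alpha d/2$ edges of $\Gamma$ join different components. Their spanning trees form a bad forest, a contradiction. ∎

**Theorem 3 (Dichotomy).** *For a class $\mathcal G$ of graphs closed under subgraphs, the following are equivalent.*

1. *$\mathcal G$ is amenable.*
2. *For all $L,\kappa,\varepsilon$, a number of gradient queries independent of $d$ achieves error $\varepsilon d$ on every $F=f\circ\Phi$ that satisfies (A1) and (A2), with $f$ living on a member of $\mathcal G$.*
3. *For all $L,\varepsilon$, a number of rounds independent of $d$, each of at most $d^{1/20}$ queries to the gradient oracle, achieves error $\varepsilon d$ on every such $F$ with $\Phi$ orthogonal.*

*When these hold, Algorithm 1 achieves the error in item 2 with a number of iterations independent of $d$ and with $O_{\mathcal G,L,\kappa,\varepsilon}(d)$ function values.*

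*Proof.* Assume item 1. Apply Lemma 6 with $\varepsilon/12$, and Theorem 1 with $M=2$ and $\beta$ large enough. This proves item 2 and the last assertion. Item 2 implies item 3.

Suppose item 1 fails. Then there are $D\ge2$ and $\alpha>0$ such that, for every $K$, some $G\in\mathcal G$ of degree at most $D$ has no $K$-partition cutting at most $\alpha|V(G)|$ edges. Repeatedly remove from $G$ a nonempty set $S$ of at most $K$ vertices that has fewer than $\alpha|S|$ edges to the rest of the current graph. This process cannot exhaust $G$, since the removed sets would form such a partition. It therefore stops at an $(\alpha,K)$-expanding member of $\mathcal G$. As $K$ is arbitrary, Theorem 2 contradicts item 3 for $L=4D+2$ and $\varepsilon<\alpha^2/(700D^2)$. ∎

### 3.5. The cost of accuracy

The bound on $T$ is exponential in a power of $1/\varepsilon$ for planar graphs (see §4). NP-hardness does not by itself explain this, since we count queries and allow unlimited computation. However, Lemma 4 shows that all this computation can only select $O(N^2)$ coefficients. The optimization itself must be carried out by the short recursion (6).

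An *$N$-bit algorithm* makes at most $N$ queries with $\sigma=0$. Its queries and output have norm at most $2^N\sqrt d$, and its gradients carry Gaussian noise with $\eta=2^{-N}$.

The gradient version of Algorithm 1 fits this model with $N=T$. Indeed, (3) holds, and the descent inequality in Lemma 2 gives $\mathbb E\|x_t\|^2=O_{L,\kappa}(Td)$. If an iterate leaves the allowed ball, we stop and return $0$. This adds only $O_{L,\kappa}(T^24^{-T}d)$ to the error.

Fix a $C^1$ piecewise polynomial $v\ge0$, with rational coefficients and breakpoints, that vanishes exactly on $\{-1,0,1\}$ and equals $t^2/2$ for $|t|\ge2$. For a graph $H$ of degree at most $5$, set

$$
f_H(y)=\sum_iv(y_i)+\sum_{ij\in H}\big(1-(y_i-y_j)^2\big)_+^2 .
$$

This function satisfies (A1) with an absolute constant $L_0$. Its minimum is $0$ if $H$ is 3-colorable.

Perturb each $y_i$ by at most $\frac18$, and round it to the nearest color in $\{-1,0,1\}$. A monochromatic edge either has an endpoint with $y_i$ more than $\frac14$ from every color, or has $|y_i-y_j|\le\frac12$. Hence at most $C_0f_H(y)$ edges are monochromatic, for an absolute constant $C_0$.

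**Lemma 7.** *Let $\mathcal H$ be a set of 3-colorable graphs on $[k]$ of degree at most $5$. Let $N\ge k$ exceed an absolute constant, and put $d=kN^6$. Suppose an $N$-bit algorithm has error at most $\varepsilon d$ on $f(Ux)$ whenever $U$ is orthogonal and $f$ is a sum of $N^6$ functions $f_H$, $H\in\mathcal H$, on disjoint sets of variables. Then a Boolean circuit of size $N^{O(1)}$ maps every $H\in\mathcal H$ to a coloring with at most $8C_0\varepsilon k$ monochromatic edges.*

*Proof.* Let $\mathcal H'\subset\mathcal H$ be nonempty. Draw the $N^6$ graphs $H_j$ independently and uniformly from $\mathcal H'$. Draw $U$ at random, and apply Lemma 4 with one query per round. Let $z^{(j)}$ collect the seed entries on the $j$-th copy. The pairs $(H_j,z^{(j)})$ are independent and identically distributed. The recursion (6) runs separately on each copy, with the same $\theta$.

*Bounding the coefficients.* With probability at least $0.9$, all seed entries have absolute value at most $N$, and each vector in the list $z_1,\gamma_1,\dots,z_N,\gamma_N,z_{N+1}$ is at distance at least $2^{-N}$ from the span of its predecessors. The latter holds because each vector has a fresh Gaussian component of scale at least $2^{-N}$ in at least $d-2N$ orthogonal directions.

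On this event, the listed vectors and the $y_t$ have norm $2^{O(N)}$. By Cramer's rule, each coefficient in (6) is, up to sign, a ratio of volumes of parallelepipeds spanned by at most $2N+1$ of them. It is therefore at most $2^{O(N^2)}$ in absolute value.

*Rounding.* On this range of coefficients and seeds, the recursion on one copy has values and error amplification at most $2^{O(N^3)}$. So one circuit of size $N^{O(1)}$ computes its output to within $\frac18$ per coordinate and rounds it to a coloring. The inputs of the circuit are $H$ and the coefficients and seeds truncated to $O(N^3)$ bits each. There are $2^{O(N^5)}$ truncated coefficient vectors $\bar\theta$. Say that $\bar\theta$ *succeeds* on $(H,z)$ if the coloring has at most $8C_0\varepsilon k$ monochromatic edges.

*Fixing the coefficients.* By Markov's inequality, the total energy of the output is at most $2\varepsilon d$ with probability at least $\frac12$. In that case, three quarters of the copies have energy at most $8\varepsilon k$. Thus, with probability at least $0.4$, some $\bar\theta$ succeeds on three quarters of the pairs.

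If each fixed $\bar\theta$ succeeded on a random pair with probability below $\frac12$, Hoeffding's inequality would bound this probability by $2^{O(N^5)}e^{-N^6/8}<0.4$. So some $\bar\theta$ succeeds with probability at least $\frac12$. For some fixed truncated seed, it then succeeds on half of $\mathcal H'$. Hardwire both into the circuit.

Start with $\mathcal H'=\mathcal H$ and repeat on the graphs not yet covered. Since $|\mathcal H|\le2^{k^2}$, at most $k^2+1$ circuits are needed. Run them all and return the best coloring. ∎

**Theorem 4 (Query lower bounds from circuit hardness).** *Let $L=L_0$ and let $\Phi$ be orthogonal.*

1. *Assume that, for some $c>0$ and all large $n$, 3-SAT on inputs of length $n$ needs circuits of size $2^{n^c}$. If $N$-bit algorithms achieve error $\varepsilon d$ in every dimension on planar graphs of degree at most $4$, then $N\ge\exp(\varepsilon^{-c'})$ for small $\varepsilon$, where $c'>0$ depends only on $c$.*
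2. *There is an absolute $\varepsilon_0>0$ with the following property. If $\lfloor d^{1/7}\rfloor$-bit algorithms achieve error $\varepsilon_0d$ for all large $d$ on graphs of degree at most $5$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* For item 1, let $k$ be the largest integer with $8C_0\varepsilon k<1$. Let $\mathcal H$ consist of the 3-colorable planar graphs on $[k]$ of degree at most $4$. Their disjoint unions are again planar. We may increase $N$, because an algorithm can add noise to its own answers. Lemma 7 then gives a circuit of size $(N+k)^{O(1)}$ that properly colors every member of $\mathcal H$. Checking its output decides 3-colorability for planar graphs of degree at most $4$. That problem is NP-complete (Garey et al., 1976), so the hypothesis gives the bound.

For item 2, there is a constant $\tau>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a $\tau$ fraction of the edges monochromatic (Feige et al., 2002). Apply Lemma 7 with $N=k$, $d=k^7$ and $8C_0\varepsilon_0<5\tau/2$. The resulting circuits have polynomial size and make this distinction. ∎

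## 4. Examples

### 4.1. Interaction graphs

If $\mathcal P$ cuts $m$ edges of $G$, then $\operatorname{cut}(\mathcal P)\le2Lm$, because every vertex of a split clique meets a cut edge. For fixed $L$ and $\kappa$, Theorem 1 thus gives $\log T=O(K\varepsilon^{-1}\log(1/\varepsilon))$ whenever some $K$-partition cuts at most $\varepsilon d/(24L)$ edges.

Chains are cut into intervals and grids into cubes. In a planar graph, or one excluding a fixed minor, removing $\delta d$ vertices leaves components of size $O(\delta^{-2})$ (Lipton & Tarjan, 1980; Alon et al., 1990). For unbounded degree we use Lemma 6, in which $D$ and $1/\delta$ can be taken polynomial in $1/\varepsilon$.

**Table 1.** Iterations or rounds for error $\varepsilon d$. The notation $\widetilde O$ hides logarithms of $1/\varepsilon$ and constants depending on $L$, $\kappa$ and the class.

| Interaction graph | Part size $K$ | Iterations or rounds |
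|---|---|---|
| No edges (e.g., Rastrigin) | $1$ | $\exp\widetilde O(\varepsilon^{-1})$ |
| Chain or band | $O(\varepsilon^{-1})$ | $\exp\widetilde O(\varepsilon^{-2})$ |
| Grid in $\mathbb Z^n$ | $O(\varepsilon^{-n})$ | $\exp\widetilde O(\varepsilon^{-n-1})$ |
| Planar, bounded degree | $O(\varepsilon^{-2})$ | $\exp\widetilde O(\varepsilon^{-3})$ |
| Excluded minor, any degree | $\varepsilon^{-O(1)}$ | $\exp(\varepsilon^{-O(1)})$ |
| Bounded-degree expander, small $\varepsilon$ | unbounded | $\Omega(\log d)$ |

### 4.2. Changes of coordinates

Assumption (A2) holds for $\Phi(x)=Ax+a$ whenever $\|A\|$, $\|A^{-1}\|$ and $\|a\|/\sqrt d$ are bounded. This includes the shifted, rotated and sheared Rastrigin functions.

It also holds for $\Phi(x)=\sqrt d\,\phi(x/\sqrt d)$, where $\phi$ is a diffeomorphism with two properties: it is the identity outside a ball of fixed radius about the origin, and the first three derivatives of $\phi$ and $\phi^{-1}$ have operator norms bounded independently of $d$.

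To check this, note that derivatives of $\ell$ are traces, which cost a factor $d$, while each differentiation gains a factor $d^{-1/2}$. So $\|\nabla\ell\|=O(\sqrt d)$ and $\|\nabla^2\ell\|=O(1)$. Further, $\|D^2\Phi\|=O(d^{-1/2})$, and $\|\nabla f\circ\Phi\|=O(\sqrt d)$ wherever $D^2\Phi\ne0$. Hence $\nabla F$ is $O(1)$-Lipschitz. Theorem 1 thus applies even when the variables in which the terms are local are nonlinear functions of all the inputs.

## 5. Discussion on the limitations

The results leave several matters open.

(a) *The oracle.* The lower bounds cover exact gradients and, in Theorem 2, isotropically smoothed ones. They do not cover arbitrary algorithms that use $O(d)$ function values, including DGS with a large radius.

(b) *The mechanism.* Algorithm 1 uses a small, dimension-free smoothing radius and crosses barriers through its perturbation. Theorem 1 makes no claim about the unperturbed method of Zhang et al. (2020), and its constants are too large to guide parameter tuning.

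(c) *The rate.* Theorem 4 is conditional, and it fixes the planar complexity only up to the power of $1/\varepsilon$ in the exponent. We do not know whether chains admit a dimension-free bound that is polynomial in $1/\varepsilon$.
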